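\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal batch size and service threshold of a bulk service queue with additive service times, an optional service and vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queues with batch size dependent service are usually analyzed under the general bulk service $(a,b)$ rule, although the classical proofs of its optimality require the service time to be independent of the batch size. We consider a stable discrete time queue with group arrivals and finite batch capacity $b$. A batch takes a set-up time plus i.i.d.\ times for its members, which may include an optional second service. The distributions are general with finite variance, and groups of size one have positive probability. For a server that can wait slot by slot, we prove that an $(a,b)$ rule minimizes the mean queue length plus an affine energy cost per batch among all history dependent policies. The cost is unimodal in $a$, and the $(a,b)$ rules are the vertices of the exact energy--delay frontier. When customers in service are also charged, optimality holds under an explicit condition, and an explicit bound on $b$ is necessary and sufficient for it to hold for every arrival law. Under the same condition, it is optimal to take the largest available batch for any finite set of vacation types. The threshold form extends to multiple vacations under a factorization hypothesis, and to any finite set of vacation types when the service time does not depend on the batch size.
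\end{abstract}

\section{Introduction}
Access points, edge servers and inference accelerators process work in batches because each batch carries an overhead in time and energy. The overhead is shared, but each further packet still lengthens the batch, and some packets need extra work such as encryption or inspection. Whenever such a server becomes free, it must decide whether to start or to rest, and how many packets to take.

The standard answer is the general bulk service rule of Neuts (1967) \cite{neuts}: rest while fewer than $a$ customers wait, and otherwise take as many as the capacity $b$ allows. This article asks whether any other policy does better when the service time grows with the batch. We treat additive service times, that is, a set-up time plus one independent term for each customer.

\subsection{Literature review}
Batch size dependent service under the $(a,b)$ rule has been analyzed by Banerjee and Gupta (2012) \cite{bg} and, with vacations, by Nandy and Pradhan (2020) \cite{np}. The second optional service (SOS) of Madan (2000) \cite{madan}, which follows a first essential service (FES), was brought into this setting by Banerjee and Lata (2024) \cite{bl}. Verma and Pradhan (2026) \cite{vp} combined it with group arrivals and queue length dependent vacations. They derived the joint distribution of queue and server content and examined the trade-offs with energy saving numerically. Additive service times were studied by Inoue (2021) \cite{inoue} for GPU servers and by Takine (2026) \cite{takine} for general distributions. In all these works the form of the policy is prescribed.

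For service times that do not depend on the batch size, Deb and Serfozo (1973) \cite{ds} proved that a threshold rule is optimal under Poisson arrivals. Aalto (1998, 2000) \cite{aalto1,aalto2} treated compound Poisson arrivals with finite capacity. Weiss (1979) \cite{weiss} and Zeng and Xia (2017) \cite{zx} showed how to locate the best threshold. The recent threshold theorems of Christou et al.\ (2026) \cite{christou} and Wang and Pang (2026) \cite{wp} concern a fixed batch time and instantaneous clearing, respectively. For customers served one at a time, vacation control was studied by Kella (1990) \cite{kella} and Federgruen and So (1991) \cite{fs}. Azad et al.\ (2011) \cite{azad} optimized the sleep periods of a wireless terminal.

The closest work is that of Xu et al.\ (2025) \cite{xzn}. They formulate the size dependent problem as a semi-Markov decision process, note that it had remained unsolved, and compute approximate solutions. Their structural results assume size independent service. Some restriction is to be expected: for a fixed set of jobs, Dobson et al.\ (1987) \cite{dkr} showed that total flow time is in general minimized by splitting the jobs into several batches.

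\subsection{Motivation and major contribution}
With size independent service, adding a customer to a batch delays nobody, and the classical arguments rest on this fact. With size dependent service, the extra customer delays everyone who is left behind or arrives later. It is then unclear whether batches should be as large as possible, and whether the resting states form an interval. We know of no earlier proof of either property in this setting.

Our results are as follows. They assume additive service and, except for the converse in (ii), condition \eqref{C} below. That condition holds automatically when only waiting customers and energy are charged.
\begin{itemize}
\item[(i)] For a server that can wait slot by slot, an $(a,b)$ rule is optimal among all policies. The cost is unimodal in $a$, and each threshold is optimal on its own interval of values of the fixed cost per batch. The same holds for multiple vacations under the factorization hypothesis \eqref{F} (Theorem \ref{main}).
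\item[(ii)] For the server that waits slot by slot, we find exactly which capacities make the rule optimal for every arrival law when customers in service are also charged (Theorem \ref{sharp}).
\item[(iii)] For any finite set of vacation types, it is optimal to take the largest available batch and never to rest with $b$ or more customers waiting (Theorem \ref{full}).
\item[(iv)] For size independent service, an $(a,b)$ rule with queue length dependent vacations is optimal. With single arrivals and a moderate wake-up cost, the optimal vacation lengths are nonincreasing in the queue length (Theorem \ref{vac}).
\end{itemize}
The proof has two parts. An interchange inequality moves a block of customers from the next batch into the present one. The fixed cost per batch is then lowered continuously, and a convexity property of the relative values is carried from each threshold to the next. This parametric view is borrowed from the index theory of Whittle (1988) \cite{whittle}. The test applied at each parameter value is the one-step test of monotone optimal stopping \cite{crs}.

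\subsection{Organization of the paper}
Section \ref{model} describes the model and Section \ref{state} sets up the optimality equations. Sections \ref{size}, \ref{threshold} and \ref{vacation} treat the batch size, the threshold and the vacations. Section \ref{cases} lists particular cases, including continuous time. Section \ref{indices} gives the consequences for performance indices, and Section \ref{end} concludes.

\section{Description of the mathematical model}\label{model}
\begin{itemize}
\item \emph{\textbf{Discrete-time set-up:}} Time is slotted and the buffer is infinite. At the start of a slot, a free server observes the queue length $n$ and begins a batch or a vacation. Neither can be interrupted. Arrivals occur at the end of a slot and can be taken from the next slot on.

\item \emph{\textbf{Arrival process:}} In each slot, independently, a group arrives with probability $\lambda\in(0,1)$. Its size has distribution $(g_k)_{k\ge1}$, with $g_1>0$, mean $\bar g$ and finite variance. Put $\Lambda=\lambda\bar g$, and let $A(t)$ be the number of customers arriving in $t$ slots.

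\item \emph{\textbf{Service process:}} The server may take any number $r\le\min(n,b)$ of customers. The batch lasts
\begin{equation}\label{add}
S_r=B+X_1+\dots+X_r
\end{equation}
slots. Here $B\ge1$ and the i.i.d.\ variables $X_i\ge0$ are integer valued with finite variances. They are independent of one another, of the arrivals and of the past. Put $\beta=\E B$, $\alpha=\E X$ and $s_r=\beta+\alpha r$. We assume the stability condition
\[
\Lambda s_b<b,\qquad\text{so that}\qquad \rho:=\Lambda\alpha<1 .
\]
An empty batch, $r=0$, is permitted. This only enlarges the class of competing policies.

\item \emph{\textbf{Optional service:}} Let the FES of a batch last $B+F_1+\dots+F_r$. Let each customer independently choose the SOS with probability $p$, in which case it adds $O_i$ slots to that phase. This is \eqref{add} with $X_i=F_i+I_iO_i$, where $I_i$ indicates the choice. With $\alpha_1=\E F_i$ and $\alpha_2=\E O_i$, we have $\alpha=\alpha_1+p\alpha_2$.

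\item \emph{\textbf{Vacation policy:}} A finite nonempty set $\mathcal V$ of vacation types is available. A type $V$ has a cost $\kappa_V\ge0$ and an independent random length $V\ge1$ with mean $v$ and finite variance. We speak of a \emph{dormant server} when the only type is $V\equiv1$ with $\kappa_V=0$. Such a server can wait slot by slot.

\item \emph{\textbf{Cost structure:}} Each customer left in the queue costs one unit per slot. A batch of size $r$ costs
\[
c(r)=K+c_1r+c_2r^2,\qquad K\in\mathbb R,\quad c_1,c_2\ge0 .
\]
Put $\gamma=2c_2-\alpha$. Our condition is
\begin{equation}\label{C}
\gamma\,\E\big(b-1-A(S_{b-1})\big)^+<\beta .\tag{C}
\end{equation}
It holds for every arrival law if $\gamma(b-1)\le\beta$. There are two main cases.

(i) \emph{Mean queue length plus energy.} If the energy of a batch is affine in $r$, then $c_2=0$ and \eqref{C} always holds.

(ii) \emph{Mean system length plus energy.} Suppose that customers leave at the end of the last phase in which they take part. The members of a batch then spend on average $r(\beta+\alpha_1r)+\alpha_2\big(p^2r^2+p(1-p)r\big)$ slots in service in total. Hence $c_2=\alpha_1+p^2\alpha_2$ and
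\begin{equation}\label{gam}
\gamma=\alpha_1+p(2p-1)\alpha_2 .
\end{equation}

\item \emph{\textbf{Policies:}} A policy may be randomized and may use the whole observed history. Let $N_i$ and $e_i$ be the queue length and the action at the $i$th decision epoch. Let $k(n,e)$ and $\tau_e$ be the expected cost and duration of action $e$ in state $n$. The average cost of a policy $\pi$ is
\[
J^\pi=\liminf_{M\to\infty}\frac{\E\sum_{i<M}k(N_i,e_i)}{\E\sum_{i<M}\tau_{e_i}},
\]
and $\pi$ is \emph{optimal} if it minimizes this for every initial state.

A \emph{full-batch policy} is a deterministic stationary policy that serves $b$ customers when $n\ge b$, and in each state $n<b$ either serves all $n$ or takes a vacation. When $\mathcal V$ has one element, the \emph{$(a,b)$ rule}, $0\le a\le b$, is the full-batch policy that takes a vacation exactly when $n<a$.
\end{itemize}

\section{State of the system and optimality equations}\label{state}
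Call a function on $\{0,1,\dots\}$ \emph{regular} if it is the sum of a polynomial of degree at most two and a bounded function. Write $\Delta f(n)=f(n+1)-f(n)$. Fix a trial cost rate $J$. For a random time $Z$ independent of the arrivals, put
\[
P^Zf(n)=\E f(n+A(Z)),\qquad
U^Zf(n)=\E\Big[Z(n-J)+\tfrac12\Lambda Z(Z-1)\Big]+P^Zf(n),
\]
and let $P=P^1$, $U=U^1$. The bracket is the holding cost of $Z$ slots, net of $J$ per slot. For independent $Z$ and $Z'$,
\begin{gather}
U^ZU^{Z'}=U^{Z+Z'},\qquad U^Zf-U^Z\tilde f=P^Z(f-\tilde f),\label{R1}\\
U^Zf(n+d)=U^Z[f(\cdot+d)](n)+d\,\E Z .\label{R2}
\end{gather}
The actions correspond to the operators
\[
T_rf(n)=c(r)+U^{S_r}f(n-r)\quad(n\ge r),\qquad T_Vf=\kappa_V+U^Vf .
\]
Thus $T_ef=k(\cdot,e)-J\tau_e+Q_ef$, where $Q_e$ is the transition kernel of action $e$. By \eqref{R1} and \eqref{R2},
\begin{equation}\label{R3}
U^ZT_rf(n)=c(r)+U^{Z+S_r}f(n-r)+r\,\E Z,\qquad n\ge r .
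\end{equation}

For a regular function $h$, define
\[
R_e=T_eh-h,\qquad w(n)=T_{\min(n,b)}h(n).
\]
Each $R_e$ is the sum of an affine and a bounded function. Suppose that $h=T_bh$ on $n\ge b$. Then \eqref{R3} gives $T_Vh=T_bT_Vh+bv$ on $n\ge b$, and $T_rh=T_bT_rh+bs_r-rs_b$ on $n\ge b+r$. Subtracting $h=T_bh$, we obtain
\begin{align}
R_V(n)&=bv+\E R_V(n-b+A(S_b)),&&n\ge b,\label{RV}\\
R_r(n)&=(b-r)\beta+\E R_r(n-b+A(S_b)),&&n\ge b+r.\label{Rr}
\end{align}
Three lemmas will be used throughout. The second relies on the occupation measure method; see Borkar (1988) \cite{borkar}.

\begin{lem}\label{mp}
Let $f$ be the sum of an affine and a bounded function on $n\ge\ell$. Suppose that $f(n)\ge\E f(n-b+A(S_b))$ for $n\ge\ell+b$. Let $\zeta_n$ be the state at which the random walk with steps $A(S_b)-b$, started at $n\ge\ell$, first enters $\{\ell,\dots,\ell+b-1\}$. Then $f(n)\ge\E f(\zeta_n)$.
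\end{lem}
\begin{proof}
The steps have negative mean and are at least $-b$, so the entrance time has finite mean. Up to that time $f$ of the walk is a supermartingale, and its absolute increments have bounded conditional means. Optional stopping gives the result.
\end{proof}

\begin{lem}\label{ver}
Let $h$ be regular and $J$ real.
\begin{itemize}
\item[(i)] Under a full-batch policy $\pi$, state $0$ is accessible from every state, and $(N_i,e_i)$ has a unique stationary law $\mu_\pi$. The lower limit defining $J^\pi$ is a limit, and
\begin{equation}\label{cmp}
J^\pi-J=\frac{1}{\mu_\pi(\tau)}\sum_{n,e}\mu_\pi(n,e)R_e(n).
\end{equation}
\item[(ii)] If $R_e(n)\ge0$ for all feasible $(n,e)$, then $J^\pi\ge J$ for every policy $\pi$.
\end{itemize}
\end{lem}
\begin{proof}
Let $(N,e)$ have a law $\mu$ with $\E N<\infty$, and suppose that the next state $N'$ is distributed as $N$. Given $e$, the increment $N'-N$ is independent of $N$ and has finite variance. Hence $h(N')-h(N)$ is integrable. Its mean is zero when $h$ is truncated at $\pm x$, and so also for $h$ itself, by dominated convergence. Therefore
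\begin{equation}\label{bal}
\sum_{n,e}\mu(n,e)R_e(n)=\mu(k)-J\mu(\tau).
\end{equation}

(i) With positive probability a batch sees no arrival, and with positive probability a vacation sees exactly one. So $0$ is accessible from every state. The drift of $n^2$ is at most $C-C'n$ with $C'>0$. By Foster's criterion the stationary law exists and has finite mean, and the expected cost until the next visit to $0$ is finite. The renewal reward theorem gives $J^\pi=\mu_\pi(k)/\mu_\pi(\tau)$, and \eqref{bal} gives \eqref{cmp}.

(ii) Assume $J^\pi<\infty$. Let $\mu_M$ be the average of the laws of $(N_i,e_i)$ over $i<M$, and follow a subsequence that attains the lower limit. The cost $k$ is bounded below and grows linearly in $n$, while $\tau$ takes finitely many positive values. So the means of $N$ under $\mu_M$ are bounded, and a further subsequence converges to a law $\mu$ with finite mean. Under $\mu_M$ the laws of $N$ and $N'$ differ by at most $1/M$ in total variation, so they agree under $\mu$. Fatou's lemma and \eqref{bal} give $J^\pi\mu(\tau)\ge\mu(k)\ge J\mu(\tau)$.
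\end{proof}

For the stationary laws in this proof we also have $\E(N'-N)=0$, so $\Lambda$ customers are served per slot. If $\nu$ is the number of batches per slot, the fraction of slots spent on vacation or dormant is therefore
\begin{equation}\label{esf}
\Phi=1-\rho-\beta\nu .
\end{equation}

\begin{lem}\label{ex}
For each full-batch policy $\pi$ there is a unique pair $(J,h)$, with $h$ regular and $h(0)=0$, such that $h(n)=T_{\pi(n)}h(n)$ for all $n$. It is affine in $K$, and $J=J^\pi$. For some $\pi$ this pair satisfies
\begin{equation}\label{roe}
h(n)=w(n)\quad(n\ge b),\qquad h(n)=\min\Big\{w(n),\ \min_{V\in\mathcal V}T_Vh(n)\Big\}\quad(n<b).
\end{equation}
\end{lem}
\begin{proof}
Let $\sigma=b-\Lambda s_b>0$. The operator $I-Q_b$ maps polynomials of degree at most two onto those of degree at most one, and maps $n$ to $\sigma$. Choose a quadratic $H$, affine in $K$, with $(I-Q_b)H=k(\cdot,b)$. Write
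\[
h(n)=H(n)-Js_bn/\sigma+y(n).
\]
On $n\ge b$ the equation $h=T_bh$ becomes $y=Q_by$. A regular solution $y$ has no quadratic term, so Lemma \ref{mp}, applied to $\pm y$ with $\ell=0$, gives $y(n)=\E y(\zeta_n)$. Conversely, this formula extends any values $y(0),\dots,y(b-1)$ to a bounded solution.

Now let $n<b$, and let $e$ serve $r$ customers, with $r=0$ for a vacation. Then
\[
R_e(n)=\tilde k(n,e)-J\tilde\tau_e+\E y(\tilde N)-y(n),\qquad
\tilde\tau_e=\frac{b\tau_e-rs_b}{\sigma}>0 .
\]
Here $\tilde k(\cdot,e)=k(\cdot,e)+Q_eH-H$, and $\tilde N$ is the state at the next decision epoch with fewer than $b$ customers. These are the equations of a finite semi-Markov decision problem in which $0$ is accessible from every state under every stationary policy. In such a problem the equations of each policy determine $J$, and determine $y$ up to a constant, and the optimality equation has a solution \cite[Section 11.4]{put}. Only $\tilde k$ depends on $K$, and it does so affinely. Finally, $J=J^\pi$ by \eqref{cmp}.
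\end{proof}

\section{Optimal batch size at service/vacation completion epochs}\label{size}
Equation \eqref{roe} takes no account of partial batches, or of vacations when $n\ge b$. We show that neither can help.

\begin{thm}\label{full}
Assume \eqref{C}, and let $\mathcal V$ be any finite set of vacation types. Every regular solution of \eqref{roe} satisfies $R_e(n)\ge0$ for all feasible $(n,e)$. Consequently, some full-batch policy is optimal among all policies.
\end{thm}
\begin{proof}
By \eqref{roe}, $R_V\ge0$ on $n<b$. By \eqref{RV} and Lemma \ref{mp}, $R_V\ge0$ everywhere. Put
\[
\varepsilon=\sup\{-R_r(n):\ n\ge0,\ 0\le r\le\min(n,b)\}.
\]
This is finite by \eqref{Rr} and Lemma \ref{mp} with $\ell=r$. It is nonnegative because $R_b=0$. We must show that $\varepsilon=0$.

\emph{Step 1: advancing the work of $d$ customers.} Fix $1\le d\le b$. Let $Y$ be an independent sum of $d$ copies of $X$, and put
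\[
\theta(m)=U^Yh(m)-h(m+d),\qquad C_d=c_1d+c_2d^2 .
\]
Note that $c(r+d)-c(r)=C_d+2c_2dr$. We claim that
\begin{equation}\label{key}
\theta(m)\le\varepsilon-C_d+\chi(m),\qquad\text{where }\chi(m)=-\gamma d\min(m,b-d),\quad m\ge0 .
\end{equation}

Suppose first that $h(m+d)=w(m+d)$, and let $r'=\min(m,b-d)$. Then
\[
h(m+d)=c(r'+d)+U^{Y+S_{r'}}h(m-r').
\]
On the other hand, $h\le T_{r'}h+\varepsilon$ on $n\ge r'$, so \eqref{R3} gives
\[
U^Yh(m)\le\varepsilon+c(r')+U^{Y+S_{r'}}h(m-r')+\alpha dr' .
\]
Subtracting proves \eqref{key} for such $m$.

For every other $m$ we have $m+d<b$ and $h(m+d)=T_Vh(m+d)$ for some $V$. Since $h\le T_Vh$, we have $U^Yh\le T_VU^Yh$. Together with \eqref{R2} this gives
\[
\theta(m)\le-dv+P^V\theta(m).
\]
Moreover, $P^V\chi(m)-\chi(m)\le dv$. Indeed, $\chi$ is nonincreasing if $\gamma\ge0$. If $\gamma<0$, then $|\gamma|\le\alpha$, and the difference is at most $\alpha d\Lambda v=\rho dv$. Hence
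\[
(\theta-\chi)(m)\le P^V(\theta-\chi)(m).
\]
There are finitely many such $m$, and $\Pr\{A(V)>0\}>0$. Downward induction on $m$ completes the proof of \eqref{key}.

\emph{Step 2: filling a partial batch.} Let $r<\min(n,b)$. Put $d=\min(n,b)-r$ and $j=n-r-d$. By \eqref{R1}, \eqref{R2} and \eqref{key},
\begin{align}
w(n)-T_rh(n)&=c(r+d)-c(r)-ds_r+\E\theta(j+A(S_r))\notag\\
&\le\varepsilon+d\Big[\gamma\Big(r-\E\min\big(j+A(S_r),\,b-d\big)\Big)-\beta\Big].\label{gap}
\end{align}
We show that the square bracket is at most $-\delta$, where
\[
\delta=\min\Big\{(1-\rho)\beta,\ \beta-\gamma\,\E\big(b-1-A(S_{b-1})\big)^+\Big\}>0 .
\]
\begin{itemize}
\item If $\gamma<0$ and $n\ge b$, then $b-d=r$ and the bracket is at most $-\beta$.
\item If $\gamma<0$ and $n<b$, then $j=0$ and $\E A(S_r)-r\le\Lambda\beta$. The bracket is at most $\alpha\Lambda\beta-\beta=-(1-\rho)\beta$.
\item If $\gamma\ge0$, the bracket is at most $\gamma\,\E(r-A(S_r))^+-\beta$, because $r\le b-d$. As a sequence in $r$, the variable $r-A(S_r)$ is a random walk with drift $1-\rho>0$. By Jensen's inequality the expectation is nondecreasing in $r$, and $r\le b-1$.
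\end{itemize}
Since $h\le w$, inequality \eqref{gap} gives $-R_r(n)\le\varepsilon-\delta$ for every partial batch. For $r=\min(n,b)$ we have $-R_r(n)\le0$. Thus $\varepsilon\le\max(0,\varepsilon-\delta)$, which forces $\varepsilon=0$. The last assertion follows from Lemmas \ref{ver} and \ref{ex}.
\end{proof}

\section{Optimal service threshold}\label{threshold}
\subsection{Optimality of the $(a,b)$ rule}
In this section $\mathcal V$ consists of a single type $V$, which may be taken repeatedly. Let $V^e$ have the equilibrium distribution $\Pr\{V^e=i\}=\Pr\{V>i\}/v$, $i\ge0$. We assume that
\begin{equation}\label{F}
B\overset{d}{=}V^e+B'\quad\text{for some independent }B'\ge0 .\tag{F}
\end{equation}
For a dormant server $V^e=0$, so \eqref{F} is no restriction. For geometric vacations with parameter $\eta$, it says that $\Pr\{B=t+1\}\ge(1-\eta)\Pr\{B=t\}$ for all $t$. This holds when $B$ is geometric or negative binomial with success probability at most $\eta$.

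The average cost of the $(a,b)$ rule has the form $J_a=L_a+K\nu_a$. Here $\nu_a$ is the number of batches per slot, and $L_a$ is the cost at $K=0$.

\begin{thm}\label{main}
Assume \eqref{C} and \eqref{F}. Then $\nu_0>\nu_1>\dots>\nu_b$, and the numbers
\[
K_a=\frac{L_{a+1}-L_a}{\nu_a-\nu_{a+1}},\qquad 0\le a<b,
\]
are strictly increasing. Put $K_{-1}=-\infty$ and $K_b=\infty$. The $(a,b)$ rule is optimal among all policies if and only if $K_{a-1}\le K\le K_a$. For every $K$, the sequence $J_0,\dots,J_b$ strictly decreases to its minimum, which is attained at one threshold or two adjacent ones, and then strictly increases.

For a dormant server $K_0\le0$, so for every $K\ge0$ some rule with $1\le a\le b$ is optimal.
\end{thm}

For a pair $(J,h)$ define
\[
D=T_Vw-w .
\]
This is the cost of postponing the largest available batch by one vacation. We need three lemmas.

\begin{lem}\label{conv}
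Assume \eqref{C} and \eqref{F}. If a regular $h$ satisfies \eqref{roe} and $R_V$ is nondecreasing, then $\Delta D(n)\ge v$ for $0\le n<b$.
\end{lem}
\begin{proof}
Let $\varphi=Uh-h$. By \eqref{R1}, $U^th-h=\sum_{i<t}P^i\varphi$. Hence $R_V=\kappa_V+vP^{V^e}\varphi$, and \eqref{F} shows that $P^B\varphi$ is nondecreasing.

Put $G(j,r)=c(r)+U^{S_r}h(j)$. Its increment in $r$ is
\begin{equation}\label{incr}
\Gamma(j,r):=G(j,r+1)-G(j,r)=\Delta c(r)+\sum_{i\ge0}\Pr\{X>i\}\,P^i(P^X)^rP^B\varphi(j).
\end{equation}
This is nondecreasing in both $j$ and $r$, because $c$ is convex, $P^B\varphi$ is nondecreasing and arrivals are nonnegative.

For $i<b$ we have $\Delta w(i)=\Gamma(0,i)$. For $i\ge b$, Theorem \ref{full} gives $w(i)=h(i)\le T_{b-1}h(i)=G(i+1-b,b-1)$. Since $w(i+1)=G(i+1-b,b)$, it follows that
\[
\Delta w(i)\ge\Gamma(i+1-b,b-1)\ge\Gamma(0,b-1).
\]
Thus $\Delta w(i)\ge\Delta w(n)$ whenever $n<b$ and $i\ge n$. Finally,
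\[
\Delta D(n)=v+\E\big[\Delta w(n+A(V))-\Delta w(n)\big]\ge v .\qedhere
\]
\end{proof}

Let $(J_a,h_a)$ be the pair given by Lemma \ref{ex} for the $(a,b)$ rule. Let $w_a$ and $D_a$ be the corresponding functions, and put $\psi_a=T_Vh_a-h_a$ and $z_a=w_a-h_a$. All of them are affine in $K$. We have $h_a=T_Vh_a$ on $n<a$ and $h_a=w_a$ on $n\ge a$. Therefore
\begin{equation}\label{pz}
\begin{aligned}
\psi_a(n)&=0,& z_a(n)&=-D_a(n)+P^Vz_a(n)&&(n<a),\\
\psi_a(n)&=D_a(n),& z_a(n)&=0&&(n\ge a).
\end{aligned}
\end{equation}
Call $a$ \emph{admissible} at $K$ if
\begin{equation}\label{adm}
D_a(n)\le0\quad(n<a),\qquad 0\le D_a(a)\le D_a(a+1)\le\dots\le D_a(b).
\end{equation}
These are finitely many affine inequalities in $K$. They define a closed interval $\mathcal I_a$, which could a priori be empty.

\begin{lem}\label{good}
Assume \eqref{C} and \eqref{F}. If $K\in\mathcal I_a$, then the $(a,b)$ rule is optimal, and $D_a$ is strictly increasing on $\{0,\dots,b\}$.
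\end{lem}
\begin{proof}
By \eqref{pz} and \eqref{adm}, $\psi_a$ is nonnegative and nondecreasing on $\{0,\dots,b\}$. By \eqref{RV}, $\Delta\psi_a(n)=\E\Delta\psi_a(n-b+A(S_b))$ for $n\ge b$. Lemma \ref{mp} then shows that $\psi_a$ is nondecreasing everywhere. Downward induction in \eqref{pz} gives $z_a\ge0$. Hence $h_a$ satisfies \eqref{roe}. Now apply Theorem \ref{full} and Lemma \ref{ver} for the first assertion, and Lemma \ref{conv} for the second.
\end{proof}

\begin{lem}\label{sign}
For $0\le a<b$ and every $K$, the numbers $J_{a+1}-J_a$, $D_a(a)$ and $D_{a+1}(a)$ have the same sign. If they vanish, then $D_a=D_{a+1}$.
\end{lem}
\begin{proof}
The two rules differ only in state $a$. This state is recurrent under both, since it can be reached from $0$ by single arrivals.

Apply \eqref{cmp} to the rule $a+1$ and the pair $(J_a,h_a)$. It shows that $J_{a+1}-J_a$ is a positive multiple of $\psi_a(a)=D_a(a)$. Apply it next to the rule $a$ and the pair $(J_{a+1},h_{a+1})$. It shows that $J_a-J_{a+1}$ is a positive multiple of
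\[
z_{a+1}(a)=-D_{a+1}(a)/\Pr\{A(V)>0\}.
\]
If these numbers vanish, then $(J_{a+1},h_{a+1})$ solves the equations of the rule $a$. The two pairs then coincide by Lemma \ref{ex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: large $K$.} For $a=b$ we have $\psi_b=0$ on $n<b$. By \eqref{RV} and Lemma \ref{mp}, $\psi_b\ge0$. Hence $D_b(b)=\psi_b(b)\ge bv>0$ for every $K$.

Raise $K$ by $t$. Direct substitution shows that $J_b$ increases by $\Lambda t/b$ and $h_b(n)$ by $tn/b$. So $w_b(n)$ increases by $t\max(n,b)/b$. For $n<b$, it follows that $D_b(n)$ changes by
\[
-\frac tb\,\E\min\big(A(V),\,b-n\big).
\]
Thus $b$ is admissible, with $D_b(b-1)<0$, for all large $K$.

\emph{Step 2: lowering $K$.} Let $a\ge1$, and suppose that there is a number $K'$ such that
\begin{equation}\label{ind}
K'\in\mathcal I_a,\qquad D_a(a-1)<0\ \text{ at }K',\qquad D_a(a)>0\ \text{ for all }K<K'.
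\end{equation}
By Step 1 this holds for $a=b$ and every large $K'$.

The rule $0$ never rests, whereas the rule $a$ rests in the recurrent state $0$. So $\nu_a<\nu_0$ by \eqref{esf}, and $J_a>J_0$ when $K$ is sufficiently negative. By Lemma \ref{good}, the interval $\mathcal I_a$ therefore has a least element $K''\le K'$.

At $K''$ the function $D_a$ is strictly increasing on $\{0,\dots,b\}$. By continuity it remains so for $K$ slightly below $K''$, and there we also have $D_a(a)>0$. Since $a$ is not admissible at such $K$, the only possibility is $D_a(a-1)>0$. Hence the affine function $K\mapsto D_a(a-1)$ vanishes at $K''$ and is strictly decreasing. In particular $K''<K'$.

By Lemma \ref{sign}, $D_{a-1}=D_a$ at $K''$. So $a-1$ is admissible at $K''$, and $D_{a-1}(a-2)<0$ there if $a\ge2$. The same lemma gives $D_{a-1}(a-1)>0$ for all $K<K''$. Thus \eqref{ind} holds for $a-1$ and $K''$, with the middle condition omitted when $a-1=0$.

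When the induction reaches the threshold $0$, the same continuity argument shows that $\mathcal I_0$ has no least element, because no inequality in \eqref{adm} can fail just below such a point.

\emph{Step 3: the break points.} By Step 2 and Lemma \ref{sign},
\[
J_a-J_{a-1}=L_a-L_{a-1}-K(\nu_{a-1}-\nu_a)
\]
has the sign of $K''-K$ for every $K$. Hence $\nu_{a-1}>\nu_a$ and $K''=K_{a-1}$. Step 2 now says that $K_0<\dots<K_{b-1}$, and that $a$ is admissible whenever $K_{a-1}\le K\le K_a$. The rule is then optimal by Lemma \ref{good}. Since $J_{a+1}-J_a$ has the sign of $K_a-K$, the converse and the unimodality follow.

For a dormant server at $K=K_0$ we have $Uh_0\ge h_0$, so $U^Bh_0\ge h_0$. The equation $h_0(0)=K_0+U^Bh_0(0)$ then gives $K_0\le0$.
\end{proof}

\subsection{Sharpness of the condition}
Condition \eqref{C} involves the arrival law. Its form $\gamma(b-1)\le\beta$, which does not, cannot be improved, even if the rule is allowed to use a smaller capacity.

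\begin{thm}\label{sharp}
Consider a dormant server, and fix $b$, $c_1$, $c_2$ and the laws of $B$ and $X$.
\begin{itemize}
\item[(i)] If $\gamma(b-1)\le\beta$, then for every arrival law allowed in Section \ref{model} and every $K\ge0$, some $(a,b)$ rule with $a\ge1$ is optimal.
\item[(ii)] If $\gamma(b-1)>\beta$, there is such an arrival law for which, at $K=0$, no $(a,b')$ rule with $1\le a\le b'\le b$ is optimal.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from Theorem \ref{main}. For (ii), let $K=0$, so that all costs are nonnegative.

In the absence of arrivals, serving $n$ customers in successive batches $r_1,r_2,\dots$ has expected cost
\[
\sum_i\big[c(r_i)+(n-r_1-\dots-r_i)s_{r_i}\big].
\]
Let $f_*(n)$ be the minimum of this sum. Let $f_{b'}(n)$ be its value when each batch is as large as the capacity $b'$ allows. Serving $b-1$ customers and then one shows that
\[
f_b(b)-f_*(b)\ge c(b)-c(b-1)-c(1)-s_{b-1}=\gamma(b-1)-\beta>0 .
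\]
Also $f_{b'}(n)=n^2s_{b'}/(2b')+O(n)$, and $s_r/r$ is strictly decreasing. So we can choose $n_0>b$ with $f_{b'}(n_0)>f_*(n_0)$ for all $b'<b$. Let the group size $\xi$ be uniform on $\{1,b,n_0\}$. Then $\E f_{b'}(\xi)>\E f_*(\xi)$ for every $b'\le b$. We let $\lambda\to0$.

Consider the policy that serves the groups separately in order of arrival, each by a schedule attaining $f_*$. The groups form a $Geo/G/1$ queue whose mean delay before service is $O(\lambda)$. This policy therefore costs $\lambda\E f_*(\xi)+O(\lambda^2)$.

Under the $(1,b')$ rule the server is busy in a fraction $O(\lambda)$ of the slots, and the queue is empty in the others. With probability tending to one, a group finds the system empty and is served before the next group arrives. This rule therefore costs at least $\lambda\E f_{b'}(\xi)-o(\lambda)$.

Under a rule with $a\ge2$, let $L_q$ be the mean queue length. The queue is empty in a fraction at least $1-L_q$ of the slots. In such a slot a single customer arrives with probability $\lambda/3$. That customer waits at least until the next group, which takes $1/\lambda$ slots on average. Hence $L_q\ge(1-L_q)/3$, and the cost is at least $1/4$.

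For small $\lambda$ the first policy is strictly better than all these rules.
\end{proof}

\section{Optimal queue length dependent vacations}\label{vacation}
Verma and Pradhan \cite{vp} let the server take a vacation $V^{[k]}$ when it finds $k<a$ customers. By Theorem \ref{full}, it is optimal to let the vacation type depend only on the queue length. For size independent service, the whole form of their multiple vacation policy is optimal.

\begin{thm}\label{vac}
Let $X\equiv0$, and assume \eqref{C}.
\begin{itemize}
\item[(i)] For any finite $\mathcal V$ there are $a\in\{0,\dots,b\}$ and $V^{[0]},\dots,V^{[a-1]}\in\mathcal V$ such that it is optimal to take $V^{[k]}$ in state $k<a$ and to serve $\min(n,b)$ customers in state $n\ge a$.
\item[(ii)] Suppose also that $g_1=1$ and that $\mathcal V$ consists of the constant lengths $1,\dots,M$, each with the same wake-up cost $\kappa$. If $\kappa<b$, or if the optimal average cost is less than $b$, then one can choose $V^{[0]}\ge V^{[1]}\ge\dots\ge V^{[a-1]}$.
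\end{itemize}
\end{thm}
\begin{proof}
Let $(J,h)$ be a regular solution of \eqref{roe}.

(i) Here $Y=0$ and $\gamma=2c_2$. Inequality \eqref{key}, with $d=1$ and $\varepsilon=0$, reads
\[
\Delta h(m)\ge\Delta c(\min(m,b-1))\ge0 .
\]
Also $w(n)=c(n)+U^Bh(0)$ for $n\le b$. For every $V$ and $n<b$, it follows that
\[
\Delta(T_Vh-w)(n)=v+P^V\Delta h(n)-\Delta c(n)\ge v .
\]
So the states $n<b$ with $\min_VT_Vh(n)\le w(n)$ form an initial segment $\{0,\dots,a-1\}$. The resulting policy is optimal by Theorem \ref{full} and Lemma \ref{ver}.

(ii) Put $\varphi=Uh-h$ and $u=h+q$, where $q(n)=\big(n(n-1)/2-Jn\big)/\lambda$. Then $U^th+q=P^tu$ and $\varphi=\lambda\Delta u$. We determine the sign of $\varphi$ in three ranges.

Let $n<a$. Then $u(n)=\kappa+P^tu(n)$ for some $1\le t\le M$, while $u\le\kappa+P^iu$ everywhere for $0\le i\le M$. Conditioning on the slot of the first arrival gives
\[
u(n)\ge(1-\lambda)^tu(n)+\big(1-(1-\lambda)^t\big)u(n+1).
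\]
Hence $\varphi(n)\le0$.

For $a\le n<b$ we have $\varphi(n)=n-J+\lambda\Delta c(n)$, which increases with $n$.

For $n\ge b$, equation \eqref{RV} with $V\equiv1$ gives $\varphi(n)=b+\E\varphi(n-b+A(B))$. Now $\varphi\ge-\kappa$ because $h\le\kappa+Uh$, and $\varphi\ge-J$ because $\Delta h\ge0$. Either hypothesis therefore gives $\varphi(n)>0$.

Thus there is an $m_0$ such that $\varphi(n)>0$ exactly when $n\ge m_0$. Since $Pf(n)=(1-\lambda)f(n)+\lambda f(n+1)$, the operator $P$ preserves this sign pattern and moves the change point down by at most one. This is an elementary case of variation diminution \cite{karlin}. So there are $m_0\ge m_1\ge\cdots$ such that
\[
U^{t+1}h(k)-U^th(k)=P^t\varphi(k)>0\quad\Longleftrightarrow\quad k\ge m_t .
\]
An optimal length in state $k$ is therefore the least $t\in\{1,\dots,M\}$ with $m_t\le k$, or $M$ if there is none. It is nonincreasing in $k$.
\end{proof}

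\section{Particular cases and matching with existing results}\label{cases}
\begin{itemize}
\item \textbf{Size independent service.} For $X\equiv0$, $c_2=0$ and a dormant server, Theorem \ref{main} is the discrete time counterpart, for linear holding costs, of the threshold theorems in \cite{ds,aalto2}. If also $B\equiv1$, $g_1=1$ and $c_1=0$, then $L_a=(a-1)/2$ and $\nu_a=\lambda/a$ for $a\ge1$. This gives $K_a=a(a+1)/(2\lambda)$, the familiar square root rule for dispatching.

\item \textbf{Optional service.} For a dormant server, an $(a,b)$ rule minimizes the mean queue length for all $p$ and $b$. By \eqref{gam} and Theorem \ref{sharp}, such a rule minimizes the mean system length for every arrival law if and only if
\[
\big(\alpha_1+p(2p-1)\alpha_2\big)(b-1)\le\beta .
\]
If the FES time does not depend on the batch size and $p\le1/2$, this holds for every $b$.

\item \textbf{Compound Poisson arrivals.} Let groups arrive in continuous time at rate $\lambda$, and let $B>0$ and $X\ge0$ be real valued. A free server either starts a batch or waits for the next group. Theorems \ref{full} and \ref{main} then hold as for the dormant server.

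To see this, replace $Z(Z-1)$ by $Z^2$ in the definition of $U^Z$, and put
\[
\varphi_f(n)=n-J+\lambda\sum_kg_k\big(f(n+k)-f(n)\big).
\]
Then $U^tf=f+\int_0^tP^s\varphi_f\,ds$ and $\varphi_{U^tf}=P^t\varphi_f$. Waiting corresponds to $T_Vf=f+\varphi_f/\lambda$, with $v=1/\lambda$ and with $A(V)$ the size of one group, whose mean is $\Lambda v$. This operator satisfies \eqref{R2} and the difference rule in \eqref{R1}. It commutes with $U^t$, since both compositions equal $U^tf+P^t\varphi_f/\lambda$. In Lemma \ref{conv} the function $\varphi_h=\lambda R_V$ is itself nondecreasing, and the sum in \eqref{incr} becomes an integral. The remaining steps are unchanged.

\item \textbf{GPU inference.} Take the model of Xu et al.\ \cite{xzn} with Poisson arrivals, minimum batch size one, processing time $\beta+\alpha r$, affine energy and a latency cost. Here $\gamma=\alpha$. By the previous item, a control limit policy is exactly optimal for every nonnegative weight on energy whenever $\alpha\,\E(b-1-\Pi)^+<\beta$, where $\Pi$ is Poisson with mean $\lambda s_{b-1}$. If waiting time is charged in place of latency, stability suffices.
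\end{itemize}

\section{Performance indices and sensitivity analysis}\label{indices}
Throughout this section the server is dormant. The fraction $\Phi$ in \eqref{esf} is the energy saving factor of \cite{vp}.

\begin{cor}[Energy--delay frontier]
Let $\Phi_a$ and $L_a$ be the energy saving factor and the mean queue length of the $(a,b)$ rule. Then
\[
0=\Phi_0<\Phi_1<\dots<\Phi_b=1-\Lambda s_b/b ,
\]
and the piecewise linear function $\mathcal L$ through the points $(\Phi_a,L_a)$ has strictly increasing slopes. Every policy whose long-run averages exist, with energy saving factor $\Phi$ and finite mean queue length $L_q$, satisfies $\Phi\le\Phi_b$ and $L_q\ge\mathcal L(\Phi)$.
\end{cor}
\begin{proof}
Take $c_1=c_2=0$, so that \eqref{C} holds. We have $\nu_b=\Lambda/b$. By \eqref{esf} and Theorem \ref{main}, the $\Phi_a$ increase and the slopes are $K_a/\beta$. The same theorem gives
\[
L_q-K\Phi/\beta\ge\min_a\big(L_a-K\Phi_a/\beta\big)\qquad\text{for every }K.
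\]
For $K=K_a$ this puts $(\Phi,L_q)$ on or above the line through the vertices $a$ and $a+1$. Letting $K\to\infty$ gives $\Phi\le\Phi_b$.
\end{proof}

The performance of the $(a,b)$ rules therefore determines the best trade-off that any policy can achieve. By unimodality, bisection finds the optimal threshold from $O(\log b)$ evaluations of $J_a$.

Verma and Pradhan \cite{vp} observed numerically that a deterministic FES gave the shortest queue among the laws they tried. With a dormant server and an optimized threshold, there is a general result of this kind.

\begin{cor}[Service time variability]
Assume \eqref{C}, and let the $(a,b)$ rule be optimal. Let $S'_r\ge1$ be any integer valued service times, additive or not, such that $S'_r$ is smaller than $S_r$ in the increasing convex order for each $r$. With the same batch costs, the $(a,b)$ rule costs no more under $S'$ than under $S$.
\end{cor}
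\begin{proof}
The function $\psi_a=Uh_a-h_a$ is nonnegative and nondecreasing. So the increments $P^t\psi_a(j)$ of $t\mapsto U^th_a(j)$ are nonnegative and nondecreasing in $t$. Replacing $S_r$ by $S'_r$ therefore cannot increase $T_rh_a$. The new system is stable with finite variances, and the proof of \eqref{cmp} does not use additivity. Applying \eqref{cmp} to the new system with the pair $(J_a,h_a)$ gives the result.
\end{proof}

In particular, replacing $B$, the $F_i$ or the $O_i$ by their means, when these are integers, cannot increase the optimal cost.

\section{Conclusion and future scope}\label{end}
For additive service times and a dormant server, the general bulk service rule is exactly optimal for the trade-off between queue length and energy. For system length, it is optimal for all arrival laws precisely when $\gamma(b-1)\le\beta$. Under \eqref{C}, largest batches remain optimal for every finite set of vacation types.

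Three questions are left open. First, we have not proved the threshold form when $\alpha>0$ and either \eqref{F} fails or several vacation types are available. Second, an SOS with a set-up time of its own, skipped when nobody chooses it, is not of the form \eqref{add}. Third, the optimal batch sizes remain to be described when \eqref{C} fails.

\end{document}
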